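\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\SM}{\mathtt{SM}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Finite Combinatorial Characterizations of\\ Supervised Online Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

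\begin{document}
\maketitle

\begin{abstract}
The sequential minimax dimension characterizes online learnability for every bounded loss, but its trees have infinite width. We determine when a finite object can replace it. One function of the loss, its Helly defect, decides whether there is a characterizing dimension with trees of width $w$, with witnesses of bounded size, or with finite witnesses. The three criteria are sufficient for every loss. They are necessary, against all possible dimensions, once hypotheses may make dominated predictions. Without that proviso, a loss and all its restrictions admit dimensions of finite character exactly when the loss does not contain the larger number game. No such dimension exists for online prediction sets or for some countable metric spaces. We also settle the questions of Raman, Subedi and Tewari on Helly spaces. Their $p$-shattering dimension does not characterize learnability, and at Helly number two there may be no bounded-width dimension that does. Finite character nevertheless holds in every Helly space whose sigma algebra is generated by the balls.
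\end{abstract}

\section{Introduction}
Supervised online learning is a game of $T$ rounds. On seeing an instance $x_t\in\X$, the learner draws a prediction $z_t\in\Z$, receives a label $y_t\in\Y$, and pays a bounded loss $\ell(y_t,z_t)$. A class $\Hc\subseteq\Z^\X$ is online learnable if the learner can match its best member up to $o(T)$. \citet{rst23} proved that this is possible exactly when the sequential minimax dimension (SMdim) of $\Hc$ is finite at every scale.

Their characterization differs from its predecessors in one important way. A large Littlestone or sequential fat-shattering dimension is witnessed by a finite table of predictions. A node in an SMdim tree has a child for every probability measure on $\Z$. \citet{bd19} regard the existence of finite witnesses, the \emph{finite character property}, as part of what it means to be a dimension. \citet{rst23} therefore ask when the SMdim has this property. We study the question for all dimensions at once.
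\begin{center}
For which losses is online learnability characterized by a dimension with finite witnesses, and how large must the witnesses be?
\end{center}
\citet{rst23} also propose an answer. In the classical settings the width of the relevant trees equals the Helly number $p$ of the balls of the loss. They define a $p$-shattering dimension, prove that its finiteness implies learnability, and leave the converse open.
\begin{center}
Does a finite Helly number $p$ give a characterization by trees of width $p$, or at least one of finite character?
\end{center}
Our contributions are as follows.
\begin{itemize}
\item[(i)] We introduce the \emph{Helly defect} $\Delta(w)$, which measures the failure of Helly's property for \emph{randomized} predictions. Trees of width $w$ suffice if $\Delta(w)=0$, bounded witnesses suffice if $\Delta(w)\to0$, and finite witnesses suffice if $\Delta(\fin)=0$. After dominated predictions are added to $\Z$, each condition is necessary for every dimension (Theorem~\ref{thm:main}).
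\item[(ii)] We identify the obstruction to finite character. A loss and all its restrictions admit dimensions of finite character if and only if the loss does not contain the larger number game. For separable losses, $\Delta(\fin)=0$ is equivalent to the attainment of Bayes risks (Theorem~\ref{thm:patterns}).
\item[(iii)] We answer the Helly question (Theorem~\ref{thm:helly}). The $p$-shattering dimension fails already for a tree metric, and some losses with $p=2$ have no dimension with bounded witnesses. Finite character does hold under the sigma algebra generated by the balls. Under the power-set sigma algebra it can fail, and online learnability can even be independent of ZFC.
\end{itemize}
For the positive results we prune the trees of the SMdim. For the negative results we extract finite witnesses from an unlearnable class and reassemble them into a learnable one. All results concern which classes are learnable. We do not study regret rates.

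\subsection{Related Works}
Finite-width trees characterize online classification \citep{lit88}, scalar regression \citep{rakhlin15} and list classification \citep{moran23}. For set-valued feedback, where the loss takes only the values $0$ and $1$, \citet{rst24} show that a finite Helly number permits finite-width trees and makes randomization unnecessary in the realizable case. \citet{shao26} show that the second conclusion can hold without a finite Helly number. Theorem~\ref{thm:helly} shows that Helly's property no longer bounds the width once the loss takes three values.

\citet{bd19} rule out dimensions of finite character for EMX learning by an independence argument. \citet{lechner24} do so for distribution learning by collecting finite witnesses in a learnable class. Lemma~\ref{lem:glue} adapts their idea to online learning. \citet{asilis24} prove that transductive sample complexity is determined by finite projections for many losses, and exhibit a factor-two gap in a metric space. The space in Corollary~\ref{cor:examples} is a variant of theirs. \citet{caro21} proves undecidability of online learnability in a different sense, by encoding computations and proofs in binary classes.

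The one-round facts behind Theorem~\ref{thm:patterns} have close precedents. \citet{holzman25}, improving on \citet{hlm21}, shows that the larger number game is the only hereditary obstruction to the minimax theorem in win-lose games. \citet{young71} relates minimax theorems to double limits. We need a one-sided real-valued form, which we derive from the inequality of \citet{simons72}. Our Bayes criterion follows the proof of the separable James theorem from the same inequality \citep{godefroy87}. The sampling argument for bounded width is that of \citet{lipton94}, and $\Delta(w)$ is analogous to the error term in the dimension-free Helly theorem of \citet{abmt20}. What is new is that these properties of a single round decide which dimensions exist for the sequential problem.

\section{Preliminaries}
\subsection{Notation}
A loss is a map $\ell:\Y\times\Z\to[0,1]$ such that every $\ell(y,\cdot)$ is measurable for a given sigma algebra $\sigma(\Z)$. We write $\Pi(\Z)$ for the probability measures on $\sigma(\Z)$, and $\ell(y,\mu)=\mathbb{E}_{z\sim\mu}[\ell(y,z)]$. The \emph{balls} of $\ell$ are the sets $\B(y,\eps)=\{z:\ell(y,z)\le\eps\}$. A \emph{restriction} of $\ell$ keeps nonempty subsets of $\Y$ and $\Z$, with the trace sigma algebra. For a countably supported distribution $p$ on $\Y$, let $\ip{p}{r}=\sum_yp(y)r(y)$. The Bayes risk of $p$ is $L(p)=\inf_z\ip{p}{\ell(\cdot,z)}$.

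\subsection{Supervised Online Learning}
A learner maps the past examples and the current instance to a measure $\mu_t\in\Pi(\Z)$. The minimax regret of a nonempty class is
\[
\R_T(\Hc)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\Big(\sum_{t=1}^T\ell(y_t,\mu_t)-\inf_{h\in\Hc}\sum_{t=1}^T\ell(y_t,h(x_t))\Big).
\]
Regret can be negative, so we call $\Hc$ \emph{learnable} if $\limsup_T\R_T(\Hc)/T\le0$.

We use the SMdim in the form of a game. The winning strategies of its adversary are the shattered trees of \citet[Definition 7]{rst23}.

\begin{definition}[Sequential minimax dimension]
In each round of the $\gamma$-game, the adversary names $x\in\X$, the learner names $\mu\in\Pi(\Z)$, and the adversary names $y\in\Y$. Every hypothesis with $\ell(y,h(x))>\ell(y,\mu)-\gamma$ is then deleted. The number $\SM_\gamma(\Hc)$ is the supremum of all $d$ for which the adversary can ensure that some member of $\Hc$ survives $d$ rounds. We set $\SM_\gamma(\emptyset)=-1$.
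\end{definition}

\begin{theorem}[{\citealp[Theorem 2 and Lemma 3]{rst23}}]\label{thm:rst}
A class $\Hc$ is learnable if and only if $\SM_\gamma(\Hc)<\infty$ for every $\gamma>0$.
\end{theorem}

\subsection{Combinatorial dimensions}
Fix a loss. A \emph{dimension} assigns a value $\D_\gamma(\Hc)\in\{0,1,\dots,\infty\}$, nonincreasing in $\gamma>0$, to every nonempty class on every instance space. It is \emph{characterizing} if the learnable classes are exactly those with $\D_\gamma(\Hc)<\infty$ for all $\gamma$. It may depend on the loss in any way, and it need not yield regret bounds.

A \emph{pattern} is a finite nonempty class $P\subseteq\Z^{[n]}$. It \emph{occurs} in $\Hc$ if $P\subseteq\{(h(x_1),\dots,h(x_n)):h\in\Hc\}$ for some distinct $x_1,\dots,x_n$. In that case $\SM_\gamma(P)\le\SM_\gamma(\Hc)$.

\begin{definition}[Finite and bounded character]
A dimension has \emph{finite character} if
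\[
\D_\gamma(\Hc)=\sup\{\D_\gamma(P):P\text{ occurs in }\Hc\}
\]
for all $\Hc$ and $\gamma$. It has \emph{bounded character} if, moreover, there are finite numbers $N(\gamma,d)$ such that $\D_\gamma(\Hc)\ge d$ implies $\D_\gamma(P)\ge d$ for some $P$ occurring in $\Hc$ with $|P|\le N(\gamma,d)$.
\end{definition}

\begin{definition}[Tree dimension of width $w$]
For each $\gamma$, fix a family of \emph{allowed} tuples $(B_1,\dots,B_w)$ of subsets of $\Z$, shrinking as $\gamma$ grows. Consider complete $w$-ary trees in which each internal node carries an instance and an allowed tuple. Such a tree is shattered by $\Hc$ if each root-to-leaf path has some $h\in\Hc$ with $h(x)\in B_i$ whenever the path leaves a node $(x,(B_1,\dots,B_w))$ by edge $i$. The associated \emph{tree dimension} is the supremum of the depths of shattered trees.
\end{definition}

The Littlestone, sequential fat-shattering and list Littlestone dimensions are tree dimensions. Every tree dimension has bounded character, with $N(\gamma,d)=w^d$.

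\section{A Helly Defect for Randomized Predictions}\label{sec:defect}
A \emph{budget} is a function $r:\Y\to[0,1]$. It specifies how much loss the learner can afford on each label. For nonempty $A\subseteq\Y$, put
\[
\gap(r,A)=\inf_{\mu\in\Pi(\Z)}\ \sup_{y\in A}\big(\ell(y,\mu)-r(y)\big).
\]
For finite $A$, the minimax theorem shows that finitely supported $\mu$ suffice and that
\begin{equation}\label{eq:dual}
\gap(r,A)=\max_{p\in\Pi(A)}\big(L(p)-\ip{p}{r}\big).
\end{equation}

\begin{definition}[Helly defect]
Let $w\in\N\cup\{\fin\}$, and read $|A|\le\fin$ as ``$A$ is finite''. A budget $r$ is \emph{$w$-feasible} if $\gap(r,A)\le0$ whenever $|A|\le w$. The \emph{Helly defect} of $\ell$ is
\[
\Delta(w)=\sup\big\{\max(\gap(r,\Y),0):r\text{ is $w$-feasible}\big\}.
\]
\end{definition}

Thus $\Delta(1)\ge\Delta(2)\ge\dots\ge\Delta(\fin)\ge0$. The equation $\Delta(w)=0$ is Helly's property, up to arbitrarily small slack, for the sets $\{\mu:\ell(y,\mu)\le\eps\}$. Applying the definition to $\min(1,r+\eta)$ shows that, for $\eta\ge0$,
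\begin{equation}\label{eq:shift}
\gap(r,A)\le\eta\ \text{ whenever }|A|\le w\quad\Longrightarrow\quad\gap(r,\Y)\le\eta+\Delta(w).
\end{equation}

The matching version of the SMdim does not mention measures on $\Z$.

\begin{definition}[Width-$w$ SMdim]
For $w\in\N$, let $\SM^w_\gamma$ be the tree dimension whose allowed tuples are the tuples of balls $(\B(y_i,\eps_i))_{i\le w}$, with $\eps_i\in[0,1]$, for which some probability vector $p$ satisfies
\begin{equation}\label{eq:node}
\sum_{i=1}^wp_i\,\ell(y_i,z)\ \ge\ \sum_{i=1}^wp_i\,\eps_i+\gamma\qquad\text{for all }z\in\Z.
\end{equation}
Let $\SM^{\fin}_\gamma=\sup_w\SM^w_\gamma$.
\end{definition}

Balls may be repeated, so $\SM^w_\gamma$ is nondecreasing in $w$. The dimension $\SM^\fin_\gamma$ has finite character. Pruning a tree to width $w$ costs essentially $\Delta(w)$ in the scale and nothing in the depth.

\begin{lemma}[Pruning]\label{lem:prune}
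Let $w\in\N\cup\{\fin\}$, $\beta>0$ and $\gamma>\beta+\Delta(w)$. Then
\[
\SM_\gamma(\Hc)\le\SM^w_\beta(\Hc)\le\SM_\beta(\Hc).
\]
\end{lemma}

\begin{proof}
Integrating \eqref{eq:node} at scale $\beta$ against any $\mu$ gives an $i$ with $\ell(y_i,\mu)\ge\eps_i+\beta$. The adversary names $y_i$ and follows edge $i$. This proves the second inequality.

For the first, we show by induction on $d$ that $\SM_\gamma(V)\ge d$ implies $\SM^w_\beta(V)\ge d$ for every class $V$. The case $d=0$ is trivial. Suppose the adversary can last $d+1$ rounds by starting with $x$. Put
\[
V_{y,\eps}=\{h\in V:\ell(y,h(x))\le\eps\},\qquad E_y=\{\eps\in[0,1]:\SM_\gamma(V_{y,\eps})\ge d\}.
\]
Each $E_y$ contains $1$, so $r(y)=\inf E_y$ is a budget. The adversary's reply $y$ to $\mu$ satisfies $\ell(y,\mu)-\gamma\in E_y$. Hence $\gap(r,\Y)\ge\gamma$, and \eqref{eq:shift} gives a set $A$ with $|A|\le w$ and $\gap(r,A)>\beta$. By \eqref{eq:dual}, if we pick $\eps_y\in E_y$ close enough to $r(y)$, the balls $(\B(y,\eps_y))_{y\in A}$ satisfy \eqref{eq:node} at scale $\beta$. Place them and $x$ at the root. Below edge $y$, attach the tree that induction provides for $V_{y,\eps_y}$, and repeat edges as needed to equalize the widths.
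\end{proof}

In particular, if $\Delta(\fin)=0$, then $\sup_{\beta>\gamma}\SM_\beta=\sup_{\beta>\gamma}\SM^\fin_\beta$. The SMdim itself then has finite character, up to an arbitrarily small change of scale.

Finite trees also have a meaning when $\Delta(\fin)>0$. Let $\R^*_T(\Hc)$ be the supremum, over finitely supported distributions on streams, of the infimal expected regret of a learner that knows the distribution. The next result is proved in Appendix~\ref{app:dual}.

\begin{theorem}[Known adversaries]\label{thm:dual}
For every loss, $\limsup_T\R^*_T(\Hc)/T\le0$ if and only if $\SM^\fin_\gamma(\Hc)<\infty$ for all $\gamma>0$. If $\Delta(\fin)=0$, then $\R_T(\Hc)=\R^*_T(\Hc)$ for all $\Hc$ and $T$.
\end{theorem}

\section{Characterizing Losses with Finite Dimensions}\label{sec:main}
The set $\Z$ plays two roles. It determines what the learner can achieve, and it limits which hypothesis classes exist. The Helly defect sees only the first role, so an exact converse must separate the two.

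Call a prediction a \emph{spike at $y$} if its loss is $1$ on all labels other than $y$. The \emph{padded loss} $\ell^+$ adds to $\Z$ a spike $s_{y,\eps}$ with loss $\eps$ on $y$, for each $y$ and each $\eps\in[\inf_z\ell(y,z),1]$. All sets of new predictions are measurable. Spikes resemble singleton lists in list classification: a hypothesis may use them, but the learner has no reason to. Indeed, a measure gives positive mass to the new spikes at $y$ for only countably many $y$. Move each such mass to an $\eta$-minimizer of $\ell(y,\cdot)$, and move the rest of the new mass anywhere in $\Z$. No expected loss rises by more than $\eta$. Therefore $\ell$ and $\ell^+$ have the same gaps and the same Helly defect.

\begin{theorem}[Existence of finite dimensions]\label{thm:main}
For every loss $\ell$ and every $w\in\N$:
\begin{itemize}
\item[(i)] $\ell^+$ has a characterizing tree dimension of width $w$ if and only if $\Delta(w)=0$.
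\item[(ii)] $\ell^+$ has a characterizing dimension of bounded character if and only if $\lim_{k\to\infty}\Delta(k)=0$.
\item[(iii)] $\ell^+$ has a characterizing dimension of finite character if and only if $\Delta(\fin)=0$.
\item[(iv)] $\ell$ has a characterizing dimension of finite character if and only if
\[
\mathtt{F}_\gamma(\Hc):=\sup\{\SM_\gamma(P):P\text{ occurs in }\Hc\}
\]
is one.
\end{itemize}
The ``if'' directions of (i)--(iii) also hold for $\ell$ itself.
\end{theorem}

The ``if'' directions follow from Lemma~\ref{lem:prune} and Theorem~\ref{thm:rst}, applied to $\ell$ or $\ell^+$. Use $\SM^w_\gamma$ in (i) and $\SM^\fin_\gamma$ in (iii). In (ii), let $w(\gamma)$ be the least $w$ with $\Delta(w)<\gamma$. Then $\SM^{w(\gamma)}_\gamma$ has bounded character and lies between $\SM_{2\gamma}$ and $\SM_\gamma$.

Padding matters for the converse. For the $0$-$1$ loss on $\N$, the constant budget $1-1/w$ shows that $\Delta(w)\ge1/w$, although the Littlestone dimension has width two. Part (iv), and all the results stated after Section~\ref{sec:necessity}, involve no padding.

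\subsection{Proof of Necessity in Theorem~\ref{thm:main}}\label{sec:necessity}
The three lemmas below hold for every loss. Fix $z_0\in\Z$. Given classes $\Hc_n\subseteq\Z^{\X_n}$, not all empty, form the disjoint union of the $\X_n$. Let $\bigoplus_n\Hc_n$ consist of the members of all the $\Hc_n$, each extended by $z_0$ outside its own $\X_n$.

\begin{lemma}[Gluing]\label{lem:glue}
We have $\sup_n\SM_\beta(\Hc_n)\le\SM_\beta(\bigoplus_n\Hc_n)\le1+\sup_n\SM_\beta(\Hc_n)$. Consequently, let $\D$ be characterizing and of finite character, and let $\mathcal P$ be a family of patterns. If every $\SM_\beta$ is bounded on $\mathcal P$, then every $\D_\gamma$ is bounded on $\mathcal P$.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, the learner plays $z_0$ in round one. If the instance lies in $\X_n$, only members of $\Hc_n$ can survive. From then on the learner plays optimally for $\Hc_n$ on $\X_n$. On any other instance it plays $z_0$, which deletes all hypotheses.

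If $P_n\in\mathcal P$ and $\D_\gamma(P_n)\to\infty$, then $\bigoplus_nP_n$ is learnable by Theorem~\ref{thm:rst}. Every $P_n$ occurs in it, so it has infinite $\D_\gamma$. This is a contradiction.
\end{proof}

For nonempty $S\subseteq\Z$, let $r_S(y)=\inf_{z\in S}\ell(y,z)$ and $g(S)=\gap(r_S,\Y)$. This number measures how far one randomized prediction is from dominating all of $S$.

\begin{lemma}[Sets of values]\label{lem:values}
If $g(S)>\gamma>0$, then $\SM_\gamma(S^{[k]})\ge k$, and so $S^\N$ is not learnable. If $g(\{h(x):h\in\Hc\})\le0$ for every $x$, then $\SM_\beta(\Hc)=0$ for all $\beta>0$.
\end{lemma}

\begin{proof}
In the first case, each $\mu$ has a label $y$ and some $z\in S$ with $\ell(y,z)\le\ell(y,\mu)-\gamma$. The adversary uses each of the $k$ instances once. In the second case, each $x$ has a $\mu$ with $\ell(y,\mu)<\ell(y,h(x))+\beta$ for all $y$ and $h$, so nothing survives one round.
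\end{proof}

\begin{lemma}[Diagonalization]\label{lem:diag}
Let $\gamma>0$. Suppose that for each $w\in\N$ there is a set $S_w$ of spikes at distinct labels with $g(S_w)>\gamma$, such that $g(S')\le0$ for all nonempty $S'\subseteq S_w$ with $|S'|\le w$. Then no characterizing dimension has bounded character.
\end{lemma}

\begin{proof}
First, $\SM_\beta(S_w^{[k]})\le k$ for all $\beta>0$. Indeed, after a round with instance $x$ and label $y$, each survivor has $\ell(y,h(x))<1$. All survivors therefore take the same value at $x$, namely the spike at $y$. If $x$ is repeated, the learner plays this value and deletes them.

Suppose $\D$ is characterizing and has bounded character with bounds $N$. By Lemma~\ref{lem:glue},
\[
M_j=\sup\{\D_{1/j}(P):P\text{ is a pattern with }\SM_\beta(P)\le j\text{ for all }\beta>0\}
\]
is finite for each $j\in\N$. Let
\[
w_k=\max_{j\le k}N(1/j,M_j+1),\qquad\Hc=\bigoplus_{k\in\N}S_{w_k}^{[k]}.
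\]
Lemma~\ref{lem:values} gives $\SM_\gamma(\Hc)=\infty$, so $\D_{1/j}(\Hc)=\infty$ for some $j$. Hence some pattern $P$ occurs in $\Hc$ with $|P|\le N(1/j,M_j+1)$ and $\D_{1/j}(P)>M_j$.

Choose one hypothesis for each element of $P$, and let $F_k\subseteq S_{w_k}^{[k]}$ collect those chosen from summand $k$. For $k\ge j$ we have $|F_k|\le w_k$, so $\SM_\beta(F_k)\le0$ by Lemma~\ref{lem:values}. For $k<j$ we have $\SM_\beta(F_k)\le j-1$. Since $P$ occurs in $\bigoplus_kF_k$, Lemma~\ref{lem:glue} gives $\SM_\beta(P)\le j$ for all $\beta$. Then $\D_{1/j}(P)\le M_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
We begin with (iv). The dimension $\mathtt F$ has finite character. It is at most the SMdim, so it is finite on learnable classes. Suppose a characterizing $\D$ of finite character exists and $\mathtt F_\beta(\Hc)<\infty$ for all $\beta$. Apply Lemma~\ref{lem:glue} to the patterns that occur in $\Hc$. It gives $\D_\gamma(\Hc)<\infty$ for all $\gamma$, so $\Hc$ is learnable.

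Now work with $\ell^+$. Let $w\in\N\cup\{\fin\}$ and $0<\gamma<\Delta(w)$, and take a $w$-feasible $r$ with $\gap(r,\Y)>\gamma$. Feasibility on singletons gives $r(y)\ge\inf_z\ell(y,z)$, so $S=\{s_{y,r(y)}:y\in\Y\}$ is defined. We have $r_S=r$. For $S'\subseteq S$, the budget $r_{S'}$ equals $r$ on the labels of $S'$ and equals $1$ elsewhere. Thus
\begin{equation}\label{eq:spikes}
g(S)>\gamma,\qquad g(S')\le0\ \text{ for all nonempty }S'\subseteq S\text{ with }|S'|\le w.
\end{equation}

For (iii), take $w=\fin$. By Lemma~\ref{lem:values}, $S^\N$ is not learnable, while $\mathtt F_\beta(S^\N)=0$ for all $\beta$. Now apply (iv) to $\ell^+$.

For (ii), take $0<\gamma<\lim_k\Delta(k)$. Then \eqref{eq:spikes} supplies the sets needed in Lemma~\ref{lem:diag}.

For (i), let $\D$ be a characterizing tree dimension of width $w$. Since $S^\N$ is not learnable, some tuple $(B_1,\dots,B_w)$, allowed at some scale $\beta$, has points $s_i\in B_i\cap S$ for all $i$. Using this tuple at every node and a new instance at every level gives $\D_\beta(\{s_1,\dots,s_w\}^\N)=\infty$. But that class is learnable by \eqref{eq:spikes} and Lemma~\ref{lem:values}.
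\end{proof}

\subsection{Obstructions in the Loss}
Part (iv) already rules out finite characterizations of natural problems.

\begin{corollary}\label{cor:examples}
Neither of the following losses has a characterizing dimension of finite character.
\begin{itemize}
\item[(i)] \emph{Prediction sets.} Let $\Y=[0,1]$ and $\ell(y,z)=\frac12(\mathbf 1\{y\notin z\}+\mathrm{length}(z))$. Here $z$ ranges over nonempty finite unions of closed, possibly degenerate, subintervals, with the Borel sets of the Hausdorff metric.
\item[(ii)] \emph{A countable metric.} Let $\Y=\Z=\{a_1,a_2,\dots\}\cup\{c_1,c_2,\dots\}$. The distance between $a_i$ and $c_n$ is $\frac12$ when $i\le n$, and all other distinct points are at distance $1$.
\end{itemize}
\end{corollary}

\begin{proof}
In each case we give an unlearnable class on which $\mathtt F$ is bounded.

(i) Let $S$ be the set of singletons, so $r_S=0$. By Fubini's theorem $\int_0^1\ell(y,\mu)\,dy=\frac12$ for every $\mu$, so $g(S)\ge\frac12$. Finitely many singletons are dominated by their union. Lemma~\ref{lem:values} shows that $S^\N$ is the required class.

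(ii) Take one instance and the hypotheses $c_1,c_2,\dots$. For each $\mu$ we have $\ell(a_i,\mu)\to1$, while any finitely many $a_i$ are at distance $\frac12$ from a common $c_n$. So $\SM_{1/3}=\infty$. In a finite subclass, let the learner play the member with the largest index. Then $c_n$ can survive only the label $c_n$. At most one hypothesis remains, and the learner deletes it by playing it. Thus $\mathtt F_\beta\le1$.
\end{proof}

Both examples contain the game in which the larger of two integers wins. The next definition is its real-valued form.

\begin{definition}[Ladder]
A \emph{ladder} in $\ell$ is a pair of sequences $(y_i)$ and $(z_j)$ such that all the following limits exist and
\[
\lim_{i\to\infty}\lim_{j\to\infty}\ell(y_i,z_j)<\lim_{j\to\infty}\lim_{i\to\infty}\ell(y_i,z_j).
\]
\end{definition}

Labels $y_1,\dots,y_n$ are \emph{$\gamma$-fat-shattered} if there are numbers $t_i$ such that each $I\subseteq[n]$ has a prediction $z_I$ with $\ell(y_i,z_I)\le t_i-\gamma$ for $i\in I$ and $\ell(y_i,z_I)\ge t_i+\gamma$ for $i\notin I$. Let $\mathtt{fat}_\gamma(\ell)$ be the supremum of such $n$.

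\begin{theorem}[Obstructions]\label{thm:patterns}
For every loss $\ell$:
\begin{itemize}
\item[(i)] The following are equivalent: (a) $\ell$ has no ladder; (b) every restriction has $\Delta(\fin)=0$; (c) every restriction has a characterizing dimension of finite character.
\item[(ii)] $\Delta(w)\to0$ uniformly over all restrictions if and only if $\ell$ has no ladder and $\mathtt{fat}_\gamma(\ell)<\infty$ for all $\gamma>0$.
\item[(iii)] Suppose $\{\ell(\cdot,\mu):\mu\in\Pi(\Z)\}$ is separable in the supremum norm. Then $\Delta(\fin)=0$ if and only if each countably supported $p$ has a budget $r$ with $\gap(r,\Y)\le0$ and $\ip pr=L(p)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:patterns}. The condition in (iii) holds whenever Bayes-optimal predictions exist. The separability assumption holds for a separable metric with its Borel sets, because each $\mu$ can be rounded to a countable dense set. Hence finite trees characterize online regression in every bounded separable metric space in which distributions have geometric medians. This includes all bounded closed convex subsets of separable reflexive Banach spaces.

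\section{Helly Spaces and the Finite Character Property}\label{sec:helly}
The \emph{Helly number} of $\ell$ is the least $p$ such that every family of balls, finite or not, with empty intersection has at most $p$ members with empty intersection. The \emph{$p$-shattering dimension} of \citet[Definition 11]{rst23} is the tree dimension of width $p$ that allows $(\B(y_i,\eps_i))_{i\le p}$ when $\bigcap_i\B(y_i,\eps_i+\gamma)=\emptyset$. They ask whether it is finite on learnable classes when $p$ is the Helly number, and note that this would give finite character in Helly spaces. The answer is no, but the intended consequence is true.

\begin{theorem}[Helly spaces]\label{thm:helly}
\leavevmode
\begin{itemize}
\item[(i)] There is a countable metric space of Helly number $2$ and a class with $\SM_\gamma\le1$ for all $\gamma$ whose $2$-shattering dimension at scale $\frac18$ is infinite.
\item[(ii)] There is a loss with values in $\{0,\frac12,1\}$ and Helly number $2$ that has no characterizing dimension of bounded character. In particular, no tree dimension characterizes it, even if the width may depend on the scale.
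\item[(iii)] If the Helly number is finite and $\sigma(\Z)$ is generated by the balls, then $\Delta(\fin)=0$. Hence $\SM^\fin$ is characterizing.
\item[(iv)] There is a loss of Helly number $2$ with $\sigma(\Z)=2^\Z$, and a class that is learnable if and only if Lebesgue measure extends to a countably additive measure on all subsets of $[0,1]$. If there is no extension, this loss has no characterizing dimension of finite character.
\end{itemize}
\end{theorem}

The extension in (iv) does not exist under the continuum hypothesis \citep[Chapter 10]{jech03}. Its existence is consistent with ZFC if a measurable cardinal is \citep{solovay71}. So the assumption on $\sigma(\Z)$ in (iii) cannot be removed in ZFC. We prove (iii) in Appendix~\ref{app:helly} and the other parts here.

\begin{proof}[Proof of (i)]
Let $\Sigma$ be the set of sequences in $\{u,v\}^\N$ that are eventually $u$. Join two centers $u,v$ by an edge of length $\frac12$. For each $\tau\in\Sigma$, attach a leaf $(u,\tau)$ to $u$ and a leaf $(v,\tau)$ to $v$ by edges of length $\frac14$. Let $\ell$ be the path metric on the vertices.

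Consider pairwise intersecting balls. If one is a singleton, its point lies in all of them. Otherwise each contains a center. A ball that misses $u$ is then disjoint from a ball that misses $v$, so they share a center. The Helly number is therefore $2$.

Let $h_\tau(x)=(\tau(x),\tau)$ for $x\in\N$ and $\tau\in\Sigma$. The balls $\B(u,\frac38)$ and $\B(v,\frac38)$ are disjoint. Put the pair $(\B(u,\frac14),\B(v,\frac14))$ at every node and instance $t$ at level $t$. This tree is shattered at every depth.

In the $\gamma$-game, let the learner first play the uniform measure on $\{u,v\}$. Its loss is $\frac14$ on centers and $\frac12$ on leaves. A leaf is at distance at least $\frac14$ from the centers and at least $\frac12$ from other leaves. So a survivor must satisfy $h_\tau(x)=y$, which determines $\tau$. The learner deletes it in the next round.
\end{proof}

The remaining examples come from graphs. Given a graph $G$ with at least one edge and $\theta\in(0,1)$, let the labels be the vertices. The predictions are the independent sets $I$, with $\ell(y,I)=\mathbf 1\{y\notin I\}$, and one spike $s_y$ at each vertex, with $\ell(y,s_y)=\theta$. Call this the \emph{graph loss}.

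Its Helly number is $2$. Indeed, balls of radius $1$ equal $\Z$ and can be discarded. If the centers of the remaining balls form an independent set, that set is a common point. Otherwise two centers are adjacent, and their balls are disjoint. To have $\Y=\Z$, one may add labels with constant loss $1$ until the cardinalities agree. This changes neither the Helly number nor the SMdim.

\begin{proof}[Proof of (ii)]
By \citet{erdos59}, for each $w$ there is a finite graph $G_w$ with no cycle of length at most $w$ and no independent set containing more than a quarter of the vertices. Take the graph loss of their disjoint union, with $\theta=\frac12$. Let $S_w$ consist of the spikes at the vertices of $G_w$.

Against a uniformly random vertex of $G_w$, every prediction has loss at least $\frac34$. So $g(S_w)\ge\frac14$. Any $w$ vertices of $G_w$ induce a forest, and the uniform measure on its two color classes has loss $\frac12$ on each of them. So $g(S')\le0$ for $S'\subseteq S_w$ with $|S'|\le w$. Apply Lemma~\ref{lem:diag} with $\gamma=\frac15$.
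\end{proof}

\begin{proof}[Proof of (iv)]
Take $\theta=\frac34$ and the shift graph. Its vertices are the pairs $(i,j)$ of natural numbers with $i<j$, and $(i,j)$ is adjacent to $(j,k)$. Let $S$ be the set of all the spikes $s_y$, and let $\Hc=S^\N$.

For $A\subseteq\N$, the set $I_A=\{(i,j):i\in A,\ j\notin A\}$ is independent. If $A$ is a uniformly random subset of $[n]$, then $I_A$ has expected loss $\frac34$ on every vertex with $j\le n$. Hence $g(S')\le0$ for finite $S'\subseteq S$, and $\mathtt F_\beta(\Hc)=0$ for all $\beta$.

Suppose Lebesgue measure extends. Draw a point from the extension and let $A$ be the positions of the ones in its binary expansion. The law of $I_A$ is defined on all of $2^\Z$ and has loss $\frac34$ on every label. So $g(S)\le0$ and $\Hc$ is learnable.

Suppose it does not extend. By Ulam's theorem \citep[Chapter 10]{jech03}, a probability measure that is defined on all subsets of a set of size continuum and vanishes on points would yield an extension. So every $\mu\in\Pi(\Z)$ is countably supported. Given $\eta>0$, take finitely many predictions carrying mass at least $1-\eta$. Each has loss below $1$ only on an independent set. Finitely many independent sets cannot cover the graph, since Ramsey's theorem would put some $(i,j)$ and $(j,k)$ in the same one. Thus some label has $\ell(y,\mu)\ge1-\eta$, and $g(S)\ge\frac14$. The class $\Hc$ is not learnable, and Theorem~\ref{thm:main}(iv) completes the proof.
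\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
Let $K$ be the set of $\fin$-feasible budgets. By \eqref{eq:dual}, it is cut out of $[0,1]^\Y$ by the inequalities $\ip pr\ge L(p)$ for finitely supported $p$. So $K$ is convex, is compact in the product topology, and contains every vector $\ell(\cdot,z)$.

Define a new loss with prediction space $K$ by $\hat\ell(y,r)=r(y)$, using the sigma algebra generated by the coordinates. Identify each value $h(x)$ with its loss vector. The mean of any measure on $K$ satisfies the defining inequalities, so it lies in $K$. The two losses have the same Bayes risk on finitely supported distributions. Hence they have the same $\fin$-feasible budgets and give $\Hc$ the same $\SM^\fin$. Each such budget is itself a prediction for $\hat\ell$, so $\hat\ell$ has $\Delta(\fin)=0$. By Lemma~\ref{lem:prune}, $\SM^\fin$ characterizes learnability for $\hat\ell$.

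It remains to compute the minimax regret $\hat\R_T$ for $\hat\ell$. Replacing measures by their means, learners are maps from histories to $K$. They form a compact convex set, on which the regret against a fixed stream is affine and continuous. The minimax theorem \citep{fan53} lets us exchange the minimum over learners with the supremum over finitely supported distributions on streams. Against such a distribution, the best expected loss at each history is the Bayes risk of the conditional law of the label. This is the same for both losses, so $\hat\R_T=\R^*_T$.

If $\ell$ has $\Delta(\fin)=0$, then each $r\in K$ and $\eta>0$ admit a $\mu$ with $\ell(\cdot,\mu)\le r+\eta$. So $\R^*_T\le\R_T\le\hat\R_T+\eta T$ for every $\eta>0$. \qed

\section{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}
We use the following inequality.

\begin{lemma}[\citealp{simons72}]\label{lem:simons}
Let $(f_n)$ be uniformly bounded real functions on a set $E$, and let $U\subseteq E$. Suppose that every countable convex combination of the $f_n$ attains its supremum over $E$ at a point of $U$. Then
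\[
\sup_{u\in U}\limsup_nf_n(u)\ \ge\ \inf_{f\in\operatorname{conv}\{f_n\}}\ \sup_Ef.
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $(f_n)$ be uniformly bounded on a set $A$, with $\inf_{f\in\operatorname{conv}\{f_n\}}\sup_Af>0$. Then there are $a_k\in A$ such that $u_n=\lim_kf_n(a_k)$ exists for all $n$ and $\limsup_nu_n>0$.
\end{lemma}

\begin{proof}
Let $E=U$ be the closure of $\{(f_n(a))_n:a\in A\}$ in $\mathbb R^\N$, which is compact and metrizable. Countable convex combinations of the coordinates are continuous on it. Apply Lemma~\ref{lem:simons} to the coordinates.
\end{proof}

\paragraph{Part (i), (a) implies (b).}
A ladder in a restriction is a ladder in $\ell$. It therefore suffices to find a ladder when some $\fin$-feasible $r$ has $\gap(r,\Y)>\gamma>0$. Write $\varphi(y,z)=\ell(y,z)-r(y)$.

Choose recursively finite sets $A_1\subseteq A_2\subseteq\cdots$ of labels and finitely supported measures $\mu_n$ such that
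\begin{itemize}
\item $\varphi(y,\mu_n)\le1/n$ for all $y\in A_n$, and
\item each convex combination $\mu$ of $\mu_1,\dots,\mu_n$ has some $y\in A_{n+1}$ with $\varphi(y,\mu)>\gamma$.
\end{itemize}
The first choice is possible by feasibility. For the second, the open sets $\{\mu:\varphi(y,\mu)>\gamma\}$ cover the simplex of combinations, and we take a finite subcover.

Apply Lemma~\ref{lem:limit} to the functions $\varphi(\cdot,\mu_n)$ on $A=\bigcup_nA_n$, and pass to a subsequence of the $\mu_n$. We get labels $y_i\in A$ and $c>0$ with
\[
\lim_i\varphi(y_i,\mu_n)\ge c\ \text{ for all }n,\qquad\limsup_n\varphi(y_i,\mu_n)\le0\ \text{ for all }i.
\]
We now replace the measures by points. Let $Z_0$ be the countable union of their supports. Pass to a subsequence of the $y_i$ along which $r(y_i)\to\rho$ and $\psi(z)=\lim_i\varphi(y_i,z)$ exists for all $z\in Z_0$. Put $f_i=\psi-\varphi(y_i,\cdot)$. By the display, each finite convex combination $f$ of the $f_i$ has $\liminf_n\int f\,d\mu_n\ge c$, so $\sup_{Z_0}f\ge c$.

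Lemma~\ref{lem:limit} gives $z_j\in Z_0$ such that $v_i=\lim_jf_i(z_j)$ exists and $\limsup_iv_i>0$. Pass to subsequences with $v_i\to v>0$ and $\psi(z_j)\to b$. Then
\[
\lim_i\lim_j\ell(y_i,z_j)=b-v+\rho<b+\rho=\lim_j\lim_i\ell(y_i,z_j).
\]

\paragraph{Part (i), (b) implies (c).}
This is the ``if'' direction of Theorem~\ref{thm:main}(iii).

\paragraph{Part (i), (c) implies (a).}
Take a ladder with double limits $a<b$, and let $\delta=(b-a)/4$. Write $a_i=\lim_j\ell(y_i,z_j)$ and $b_j=\lim_i\ell(y_i,z_j)$. Select subsequences in the order $y_1,z_1,y_2,z_2,\dots$, taking each term far enough along that $|a_i-a|\le\delta$, $|b_j-b|\le\delta/(2j)$, and
\[
|\ell(y_i,z_j)-a_i|\le\delta/j\ \text{ for }i\le j,\qquad|\ell(y_i,z_j)-b|\le\delta/j\ \text{ for }i>j.
\]
Restrict $\ell$ to these sequences. Let $\Hc$ have one instance and the hypotheses $z_1,z_2,\dots$.

For every $\mu$, Fatou's lemma gives $\liminf_i\ell(y_i,\mu)\ge b-\delta=a+3\delta$. So the adversary can always name a label with $\ell(y_i,\mu)\ge a+\frac52\delta$. After finitely many rounds, a $z_J$ with large $J$ has loss at most $a+\frac32\delta$ on every label named. Hence $\SM_\delta(\Hc)=\infty$.

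On the other hand, checking the cases $i\le j$, $j<i\le J$ and $i>J$ shows that
\[
\ell(y_i,z_J)\le\ell(y_i,z_j)+2\delta/j\qquad\text{for all }i\text{ and all }J\ge j.
\]
In the $\beta$-game on a finite subclass, let the learner always play the survivor of largest index. After one round, only hypotheses with $j\le2\delta/\beta$ remain. Each later round deletes at least the one played. So $\mathtt F_\beta(\Hc)\le2\delta/\beta$. By Theorem~\ref{thm:main}(iv), this restriction violates (c).

\paragraph{Part (ii).}
Suppose there is no ladder and every $\mathtt{fat}_\gamma(\ell)$ is finite, and fix $\eta>0$. By \citet{alon97}, empirical means of the functions $\ell(\cdot,z)$ converge in probability to their expectations, uniformly over $z$ and over distributions. Combine this with Hoeffding's inequality for $r$. We obtain a $w$, depending only on $\ell$ and $\eta$, with the following property. For every budget $r$ and every finitely supported $p$, some distribution $q$ on at most $w$ points of the support of $p$ satisfies
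\[
|\ip{p-q}{\ell(\cdot,z)-r}|\le\eta\qquad\text{for all }z.
\]
In any restriction, \eqref{eq:dual} now shows that a $w$-feasible budget has gap at most $\eta$ on every finite set. By \eqref{eq:shift} and part (i), $\Delta(w)\le\eta$.

Conversely, a ladder yields a restriction with $\Delta(\fin)>0$, by part (i). Suppose instead that $\mathtt{fat}_\gamma(\ell)=\infty$, and fix $w$. Restrict to $n$ shattered labels and to the predictions $z_I$ with $|I|=w$. The budget $r(y_i)=t_i-\gamma$ is $w$-feasible. The uniform distribution on the labels shows that its gap is at least $2\gamma(1-w/n)-w/n$, which exceeds $\gamma$ for large $n$.

\paragraph{Part (iii).}
Let $K$ be as in Appendix~\ref{app:dual}, and let $U\subseteq K$ be the set of budgets with $\gap(r,\Y)\le0$. Then $\Delta(\fin)=0$ means $U=K$. By truncation, $\ip pr\ge L(p)$ holds on $K$ for countably supported $p$ as well, and $\ip p\cdot$ is continuous on $K$. So $\min_{r\in K}\ip pr=L(p)$, which proves the ``only if'' direction.

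Suppose this minimum is always attained in $U$, but some $u\in K$ has $\gap(u,\Y)>\gamma>0$. Let $v_1,v_2,\dots$ be a dense sequence in $\{\ell(\cdot,\mu):\mu\in\Pi(\Z)\}$. As in part (i), there is a finite set of labels such that each convex combination of $v_1,\dots,v_n$ exceeds $u+\gamma$ on one of them. The minimax theorem gives a finitely supported $p_n$ with $\ip{p_n}{v_k-u}\ge\gamma$ for all $k\le n$.

Put $f_n(r)=\ip{p_n}{u-r}$ on $K$. By assumption, every countable convex combination of the $f_n$ attains its maximum in $U$. All of them vanish at $u$, so Lemma~\ref{lem:simons} gives $\sup_{r\in U}\limsup_nf_n(r)\ge0$. But each $r\in U$ has some $v_k\le r+\gamma/2$, and then $f_n(r)\le-\gamma/2$ for all $n\ge k$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:helly}(iii)}\label{app:helly}
We find a measure on a compact set of budgets and then move it to $\Z$. For countable win-lose games, \citet[Theorem 2.2]{holzman25} makes the second step measurable by enumerating the strategies. Here $\Y$ and $\Z$ are arbitrary, and we use a minimality argument instead.

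Let
\[
W=\{u\in[0,1]^\Y:\ell(\cdot,z)\le u\text{ for some }z\in\Z\}.
\]
If $u$ is in the closure of $W$, then any finitely many of the balls $\B(y,u(y)+\eta)$, for $y\in\Y$ and $\eta>0$, intersect. Since the Helly number is finite, all of them intersect, and so $u\in W$. Thus $W$ is compact. Its closed convex hull $C\subseteq[0,1]^\Y$ is compact as well. Every point of $C$ is the mean of a Radon probability measure on $W$ \citep[Proposition 1.2]{phelps01}.

Let $r$ be $\fin$-feasible. The closed sets $\{v\in C:v\le r+\eta\text{ on }A\}$, for finite $A$ and $\eta>0$, have the finite intersection property. Hence $\{v\in C:v\le r\}$ is nonempty and compact. By compactness and Zorn's lemma it has a coordinatewise minimal element $v$. Let $\nu$ be a Radon probability measure on $W$ with mean $v$. For each $u\in W$, choose any $z(u)$ with $\ell(\cdot,z(u))\le u$. We show that this choice is automatically measurable.

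Fix $y$. Let $u^t$ denote $u$ with its $y$-coordinate replaced by $t$, and put
\[
m(u)=\min\{t\in[0,1]:u^t\in W\}.
\]
Since $W$ is closed and upward closed, $\{m\le t\}=\{u\in W:u^t\in W\}$ is closed. So $m$ is Borel. The map $u\mapsto u^{m(u)}$ takes values in $W$, so its mean $v'$ under $\nu$ lies in $C$. Indeed, a continuous linear functional involves only finitely many coordinates, so it cannot separate $v'$ from $W$. We have $v'\le v$, and minimality gives $v'=v$. Therefore $m(u)=u(y)$ for $\nu$-almost every $u$.

For $t=\ell(y,z(u))$ we still have $\ell(\cdot,z(u))\le u^t$. Hence
\[
m(u)\le\ell(y,z(u))\le u(y),
\]
and so $\ell(y,z(u))=u(y)$ almost everywhere.

This holds for each $y$, so the preimage of every ball under $z(\cdot)$ is measurable for the completion of $\nu$. The balls generate $\sigma(\Z)$. The image $\mu$ of $\nu$ under $z(\cdot)$ therefore belongs to $\Pi(\Z)$, and $\ell(y,\mu)=v(y)\le r(y)$ for all $y$. Thus $\gap(r,\Y)\le0$ and $\Delta(\fin)=0$. \qed

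\end{document}
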